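# Model predictive control of fixed stage dimensions in nearly linear work and polylogarithmic parallel time per digit

Claude

*Autonomous unpublished manuscript*

We give a deterministic algorithm for the quadratic programs of linear model predictive control (MPC) when the numbers of states, inputs and constraints per stage are fixed and the horizon $N$ grows. Given a bound $\Lambda$ on the states and costates of an optimal solution, it satisfies the optimality conditions to accuracy $\varepsilon$ in $(\log N)^{O(1)}\log(2N\Lambda/\varepsilon)$ parallel steps and $N(\log N)^{O(1)}\log(2N\Lambda/\varepsilon)$ real arithmetic operations. The exponents depend on the state dimension. Time-varying data, hard state constraints, linear costs and degenerate solutions are allowed. The factor $\sqrt N$ in the parallel time of interior-point methods is therefore avoidable on this class. The proof is an induction on the state dimension: a part of the horizon either shields its two ends from each other, or carries a nearly conserved quantity that can be eliminated.

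**Keywords:** quadratic programming; model predictive control; parallel complexity

**AMS Subject Classification:** 90C20; 90C60; 68W10; 49N10

## 1. Introduction

The subject of this paper is the *chain problem*

$$\min\ \sum_{t=1}^N f_t(x_{t-1},x_t),\qquad x_1,\dots,x_{N-1}\in\mathbb R^d, \tag{1}$$

where $x_0,x_N$ are empty vectors and each $f_t$ is the optimal value of a convex quadratic program (QP) of bounded size. We call $d$ the *width* and regard it as fixed. In MPC, $d$ is the state dimension and $N$ is the prediction horizon.

A controller has to solve (1) within one sampling period, so the worst-case time matters most. Šantin, Jarošová, Havlena and Dostál [15] addressed this for input bounds by combining proportioning with exact face minimization. Their method changes many active constraints at once, whereas the parametric active-set method [5] changes one. In their engine benchmark it needed at most nine iterations while the dimension grew tenfold. They proved convergence, but no iteration bound. Their observation raises the question of whether some method is *guaranteed* to need a number of successive steps that hardly grows with the horizon or the conditioning.

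The fast gradient method has a certified iteration count proportional to the square root of the condition number [14]. That number grows polynomially with $N$ already for an integrator. Overlapping decompositions of the horizon converge quickly under uniform controllability and convexity assumptions that make sensitivities decay [10]. Active constraints can destroy this decay.

Interior-point methods need $O(\sqrt N)$ iterations per digit [9,20]. Each iteration is a Riccati recursion [13], which can be executed in $O(\log N)$ parallel steps [11,16,18,19]. The same device accelerates the iterations of splitting methods [21], but it does not reduce their number. The total work has been reduced to nearly linear in $N$ for linear [4] and quadratic [7] programs of bounded treewidth. These algorithms still follow the central path in about $\sqrt N$ successive steps. We know of no published method for the general problem (1) that combines nearly linear work with a smaller power of $N$ in the parallel time.

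In this paper the power of $N$ is removed. Let $\Lambda$ bound a primal–dual solution. For fixed width and stage size, Theorem 3.1 gives accuracy $\varepsilon$ in parallel time $O((\log N)^{9d}\log(2N\Lambda/\varepsilon))$ with nearly linear work. The data enter the bound only through $\log\Lambda$. The result is asymptotic, and its exponents are too large for the horizons used in [15].

Several tools are borrowed:

- Robin boundary conditions from domain decomposition [8];
- multiplicative weights [1,12] with normalized steps [6];
- bases of maximal volume [2].

The repeated halving of bounds on the solution is in the spirit of [3], and the induction resembles the one behind factorization forests [17]. The new ingredient is the width reduction of Section 4.4, together with the alternative that makes it applicable.

Sections 2 and 3 state the problem and the theorem. Section 4 develops the ingredients, Section 5 describes the algorithm, and Section 6 proves convergence. Section 7 returns to MPC.

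## 2. Model predictive control

For a state estimate $x$, consider

$$
\begin{aligned}
\min\quad & q_N(x_N)+\sum_{t=0}^{N-1}q_t(x_t,u_t)\\
\text{s.t.}\quad & x_{t+1}=A_tx_t+B_tu_t+h_t,\quad (x_t,u_t)\in\Omega_t,\quad 0\le t<N,\\
& x_0=x,\quad x_N\in\Omega_N .
\end{aligned}\tag{2}
$$

The $q_t$ are convex quadratic functions, possibly linear, and the $\Omega_t$ are polyhedra. The dimensions $n_x,n_u$ and the number of inequalities per stage are fixed. We assume that (2) has a solution. The regulator problem of [15] is the time-invariant case with input bounds only.

## 3. Problem formulation

For $1<t<N$, put

$$f_t(v,w)=\min_u\{q_{t-1}(v,u):\ (v,u)\in\Omega_{t-1},\ w=A_{t-1}v+B_{t-1}u+h_{t-1}\}.$$

In $f_1$ the given initial state replaces $v$. In $f_N$ we add the terminal cost and constraint and minimize over $w$ as well. This turns (2) into (1) with $d=n_x$.

In general, we assume that $N\ge2$ and that each $f_t$ is a proper function obtained by partial minimization of a convex QP with at most $m$ variables and constraints. A *KKT point* consists of states $x^*_t$ and costates $p^*_t$, empty for $t=0,N$, such that

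$$(p^*_{t-1},-p^*_t)\in\partial f_t(x^*_{t-1},x^*_t),\qquad 1\le t\le N .$$

An *$\varepsilon$-solution* consists of points $(v_t,w_t)$ and subgradients $(p^-_{t-1},-p^+_t)\in\partial f_t(v_t,w_t)$ such that

$$\|w_t-v_{t+1}\|_\infty\le\varepsilon,\qquad \|p^+_t-p^-_t\|_\infty\le\varepsilon,\qquad 0<t<N .$$

Thus the conditions within each stage hold exactly, and the state and adjoint equations hold up to $\varepsilon$.

We count arithmetic operations and comparisons of real numbers. The *work* is their total number, and the *depth* is the number of successive parallel steps. A convex QP of bounded size is solved exactly in $O(1)$ operations by enumerating its active sets. Constants in $O(\cdot)$ depend only on $d$ and $m$. We write $L=1+\lceil\log_2N\rceil$ and use $\|\cdot\|$ for the Euclidean norm.

**THEOREM 3.1** *Fix $d$ and $m$. Let a chain, a tolerance $\varepsilon\in(0,1]$ and a number $\Lambda\ge1$ be given, and suppose that some KKT point has all entries in $[-\Lambda,\Lambda]$. Put $\ell=\log(2N\Lambda/\varepsilon)$. Then an $\varepsilon$-solution with entries $O(N\Lambda)$ can be computed deterministically with*

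$$\text{depth }\ O(L^{9d}\,\ell)\qquad\text{and}\qquad\text{work }\ O(NL^{2d^2+11d}\,\ell).$$

For $d=0$ the stages are independent and the theorem is trivial. From now on $d\ge1$, and we assume the theorem for width $d-1$ and every $m$.

## 4. Basic ingredients

### 4.1 *Smoothing and frames*

For $\sigma\in(0,1]$, let

$$f_t^\sigma(y)=\frac\sigma2\|y\|^2+\min_{y'}\Big\{f_t(y')+\frac1{2\sigma}\|y-y'\|^2\Big\}.$$

This function is $\sigma$-strongly convex and has a $(2/\sigma)$-Lipschitz gradient. Hence the smoothed chain has a unique KKT point $(x^\sigma,p^\sigma)$.

A *frame of size $\rho$* at time $t$ is a triple $(\hat x_t,\hat p_t,T_t)$, with $T_t$ invertible, such that

$$\|T_t^{-1}(x_t^\sigma-\hat x_t)\|_\infty\le1,\qquad \|T_t^T(p_t^\sigma-\hat p_t)\|_\infty\le\rho .$$

It bounds the product of the uncertainties in the state and the costate, although either one may be large. Given such frames for all $0<t<N$, the *scaled chain* has the stage functions

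$$\tilde f_t(v,w)=\rho^{-1}\big[f_t^\sigma(\hat x_{t-1}+T_{t-1}v,\ \hat x_t+T_tw)-\hat p_{t-1}^TT_{t-1}v+\hat p_t^TT_tw\big].$$

Its KKT point is $\big(T_t^{-1}(x^\sigma_t-\hat x_t),\ \rho^{-1}T_t^T(p^\sigma_t-\hat p_t)\big)$, which has entries in $[-1,1]$. A frame $(\xi,\pi,T')$ of size $1/2$ for the scaled chain gives the frame

$$(\hat x_t+T_t\xi,\ \ \hat p_t+\rho T_t^{-T}\pi,\ \ T_tT') \tag{3}$$

of size $\rho/2$ for the smoothed chain.

**LEMMA 4.1** *The entries of $(x^\sigma,p^\sigma)$ are $O(N\Lambda)$. Given frames of size $\rho\le\sigma$, one QP per stage yields an $O(\sigma N\Lambda+\sqrt{\rho/\sigma})$-solution of (1) with entries $O(N\Lambda)$.*

*Proof* If $g=\nabla f_t^\sigma(y)$, then

$$g'=g-\sigma y,\quad y'=y-\sigma g'\qquad\text{satisfy}\qquad g'\in\partial f_t(y'). \tag{4}$$

Stack the vectors $(x_{t-1},x_t)$ into $y$ and the vectors $(p_{t-1},-p_t)$ into $g$. Then $y^Tg=0$ for any state sequence and any costate sequence. Apply (4) to $(y^\sigma,g^\sigma)$. Monotonicity of the subdifferential gives

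$$0\le(y'-y^*)^T(g'-g^*)=-\sigma(y^\sigma-y^*)^Ty^\sigma-\sigma(g'-g^*)^Tg' .$$

Hence $\|(y^\sigma,g')\|\le\|(y^*,g^*)\|$, which proves the first claim.

Next let $y$ minimize $\tilde f_t(y)+\frac12\|y\|^2$, so that $g=\nabla\tilde f_t(y)=-y$. In scaled coordinates,

$$(y-y_t^\sigma)^T(g-g_t^\sigma)\le\tfrac14\|y^\sigma_t+g^\sigma_t\|^2\le2d .$$

In the original coordinates this product is at most $2d\rho$. By strong convexity and cocoercivity, both factors then have norm $O(\sqrt{\rho/\sigma})$. Formula (4) turns $(y,g)$ into a point of the graph of $\partial f_t$ within $O(\sigma N\Lambda+\sqrt{\rho/\sigma})$ of $(y_t^\sigma,g_t^\sigma)$. ∎

It remains to halve the frames. We therefore work with the scaled chain, and keep the notation $(x^\sigma,p^\sigma)$ for its KKT point.

### 4.2 *Quantitative form of the KKT conditions*

Define the *clipped* stage function

$$\varphi_t(v,w)=\min_{w'}\{\tilde f_t(v,w')+2\|w-w'\|_1\}\quad\text{for }\|v\|_\infty\le2,\ \|w\|_\infty\le3,$$

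and $\varphi_t=+\infty$ elsewhere. On its domain it is finite and 2-Lipschitz in $w$ for the 1-norm. The *stage gap* is

$$\gamma_t(v,w;p)=\varphi_t(v,w)-p_{t-1}^Tv+p_t^Tw-\min_{v',w'}\{\varphi_t(v',w')-p_{t-1}^Tv'+p_t^Tw'\}\ \ge0 .$$

We abbreviate $\gamma_t(x_{t-1},x_t;p)$ to $\gamma_t(x;p)$. Since the entries of $(x^\sigma,p^\sigma)$ lie in $[-1,1]$, clipping preserves its optimality, and $\gamma_t(x^\sigma;p^\sigma)=0$.

A *pair* on an interval $I=[a,b]$ is a sequence $(x_t,p_t)_{a\le t\le b}$ for which

$$\Gamma_I(x,p)=\sum_{a<t\le b}\gamma_t(x;p)$$

is finite. For two pairs, put $J_t=(p_t-p'_t)^T(x_t-x'_t)$. Telescoping gives

$$\Gamma_I(x,p')+\Gamma_I(x',p)-\Gamma_I(x,p)-\Gamma_I(x',p')=J_a-J_b. \tag{5}$$

Applying (5) on subintervals, we obtain

$$J_{t'}\le J_t+\Gamma_I(x,p)+\Gamma_I(x',p'),\qquad a\le t\le t'\le b. \tag{6}$$

We close the interval by Robin conditions with *boundary data* $\alpha,\beta$, and define

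$$G_I^{\alpha,\beta}(x,p)=\Gamma_I(x,p)+\tfrac12\|p_a+x_a-\alpha\|^2+\tfrac12\|p_b-x_b-\beta\|^2 .$$

The terms that mix $x$ and $p$ cancel. Thus $G_I^{\alpha,\beta}$ is the sum of a function of $p$ and

$$\Psi(x)=\sum_{a<t\le b}\varphi_t(x_{t-1},x_t)+\tfrac12\|x_a-\alpha\|^2+\tfrac12\|x_b+\beta\|^2 .$$

**LEMMA 4.2** *Let all boundary data have entries in $[-6,6]$.*

1. *Some pair has $G_I^{\alpha,\beta}=0$.*
2. *A pair with $G_I^{\alpha,\beta}\le1$ has entries $O(1)$. For $a<t<b$ it satisfies $\|x_t\|_\infty\le2$ and $\|p_t\|_\infty\le3$.*
3. *If two pairs have $G\le\eta$ for boundary data that differ by $O(\delta)$, then their values at $a$ and at $b$ differ by $O(\delta+\sqrt\eta)$.*
4. *Let pairs on $[a,t]$ and $[t,b]$ have entries $O(1)$ and values at $t$ that differ by at most $\zeta$. Glue them by taking $x_t$ from the right pair and $p_t$ from the left pair. The resulting $\Gamma$ exceeds the sum of the two original ones by at most $O(\zeta)$.*

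*Proof* (1) The function $\Psi$ attains its minimum, and the origin is interior to every stage domain. The subdifferential sum rule supplies the costates.

(2) An interior $x_t$ is the first argument of $\varphi_{t+1}$, so $\|x_t\|_\infty\le2$. We may therefore shift the $i$th coordinate of the second argument of $\varphi_t$ by $\pm1$. This gives $0\le\gamma_t(x;p)+2\pm(p_t)_i$. The Robin terms bound $p_a$ and $p_b$.

(3) The differences satisfy $\Delta p_a=-\Delta x_a+O(\delta+\sqrt\eta)$ and $\Delta p_b=\Delta x_b+O(\delta+\sqrt\eta)$. By (6),

$$\|\Delta x_a\|^2+\|\Delta x_b\|^2\le2\eta+O(\delta+\sqrt\eta)(\|\Delta x_a\|+\|\Delta x_b\|),$$

and the claim follows.

(4) Only two stage gaps change. The gap $\gamma_t$ is $O(1)$-Lipschitz in $x_t$. The gap $\gamma_{t+1}$ is $O(1)$-Lipschitz in $p_t$, because the domain of $\varphi_{t+1}$ is bounded. ∎

### 4.3 *Tables, transparent nodes and opaque nodes*

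Let $c>0$ be a small constant depending only on $d$, to be fixed in Section 6. Put $\delta=1/\lceil L/c\rceil$. The *grid* consists of the boundary data with entries in $\delta\mathbb Z\cap[-6,6]$.

A *table* for an interval stores one pair for each grid point $(\alpha,\beta)$, so it has $O(L^{2d})$ entries. It is *fine* if every entry has $G\le\delta^2$, and *coarse* if every entry has $G=O(\delta)$. We take $c$ so small that coarse entries have $G\le1$.

Bisect $[0,N]$ recursively, and call the resulting intervals *nodes*. For a leaf, which is a single stage, a table with $G=0$ is found by minimizing $\Psi$ and setting $p_a=\alpha-x_a$, $p_b=\beta+x_b$.

**LEMMA 4.3** *Fine tables for the children of a node yield a coarse table for the node.*

*Proof* Fix $(\alpha,\beta)$. Glue every left entry with data $(\alpha,\beta')$ to every right entry with data $(\alpha',\beta)$, and keep the result with the least $G$.

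Consider a pair with $G=0$ on the node. Its restrictions have $G=0$ on the children for $\beta'=p_t-x_t$ and $\alpha'=p_t+x_t$, where $t$ is the splitting time. These data have entries in $[-5,5]$. By Lemma 4.2(3), the entries at the nearest grid points agree at $t$ up to $O(\delta)$. Lemma 4.2(4) completes the proof. ∎

Gluing alone would add up the errors of all leaves. The accuracy has to be restored at each level, and the following alternative decides where this is done.

A node $[a,b]$ with a coarse table is *transparent* if two of its entries satisfy

$$|J_t|\ge c\qquad\text{for all }a\le t\le b. \tag{7}$$

Otherwise it is *opaque*. The first and last leaves are opaque, since $J_0=J_N=0$.

**LEMMA 4.4** *In the coarse table of an opaque node, entries with the same $\beta$ differ by $O(\sqrt c)$ at time $b$. Entries with the same $\alpha$ differ by $O(\sqrt c)$ at time $a$.*

*Proof* Since (7) fails, (6) gives $J_b\le c+O(\delta)$ and $J_a\ge-c-O(\delta)$. For equal $\beta$ we have $\Delta p_b=\Delta x_b+O(\sqrt\delta)$. Hence $\|\Delta x_b\|^2\le O(c)+O(\sqrt c)\|\Delta x_b\|$. For equal $\alpha$, use $\Delta p_a=-\Delta x_a+O(\sqrt\delta)$ in the same way. ∎

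None of the constants so far depends on $c$.

### 4.4 *Width reduction*

In this subsection the constants may depend on $c$. They affect only the running time.

**LEMMA 4.5** *Let $I=[a,b]$ be a transparent node other than a leaf, and let $(\alpha,\beta)$ be a grid point. A pair with $G_I^{\alpha,\beta}\le\delta^2$ can be computed by $O(L^2)$ independent runs of $O(L^5)$ rounds. Each round applies Theorem 3.1 once, with $\ell=O(L^3)$, to a chain of width $d-1$, length $b-a$ and stage size $O(1)$. The rest of a round has depth $O(L)$ and work $O(b-a)$.*

*Proof* Let $(x^1,p^1)$ and $(x^2,p^2)$ satisfy (7). Put

$$\bar x=\tfrac12(x^1+x^2),\quad r=\tfrac12(x^1-x^2),\quad \bar p=\tfrac12(p^1+p^2),\quad s=\tfrac12(p^1-p^2).$$

These sequences have entries $O(1)$, and $j_t=s_t^Tr_t$ satisfies $|j_t|\ge c/4$. Let $\kappa_t=\sum_{i,i'\in\{1,2\}}\gamma_t(x^i;p^{i'})$. By (5), $\sum_t\kappa_t=O(1)$.

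A *split trajectory* $y$ consists of arbitrary points $y_t=(v_t,w_t)\in\operatorname{dom}\varphi_t$ for $a<t\le b$. For $a<t<b$, define its mismatches and their weighted partial sums by

$$e_t=w_t-v_{t+1},\qquad S_t(y)=\sum_{a<\tau\le t}s_\tau^Te_\tau .$$

Its cost is the convex function

$$C(y)=\sum_{a<t\le b}\varphi_t(y_t)+\sum_{a<t<b}\bar p_t^Te_t+\tfrac12\|v_{a+1}-\alpha\|^2+\tfrac12\|w_b+\beta\|^2-\Psi(\bar x).$$

Expanding the squares shows that

$$\sum_t\gamma_t(y_t;p)+\tfrac12\|p_a+v_{a+1}-\alpha\|^2+\tfrac12\|p_b-w_b-\beta\|^2=C(y)+\sum_{a<t<b}(p_t-\bar p_t)^Te_t-D(p), \tag{8}$$

where $D(p)$ does not depend on $y$. For a trajectory $x$ without mismatches, (8) reads $G(x,p)=C(x)-D(p)$. Let $z^*$ be the least cost of such a trajectory. Then $D(p)\le z^*\le C(\bar x)=0$ for every $p$.

*Step 1: the cost controls all partial sums.* Put

$$
\begin{aligned}
E_t(v,w)&=\varphi_t(v,w)-\varphi_t(\bar x_{t-1},\bar x_t)-\bar p_{t-1}^T(v-\bar x_{t-1})+\bar p_t^T(w-\bar x_t),\\
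F_t(v,w)&=s_t^T(w-\bar x_t)-s_{t-1}^T(v-\bar x_{t-1}).
\end{aligned}
$$

The difference $\gamma_t(y_t;p^i)-\gamma_t(\bar x;p^i)$ equals $E_t+F_t$ for $i=1$ and $E_t-F_t$ for $i=2$. Gaps are nonnegative, and $\gamma_t(\bar x;p^i)\le\kappa_t$ by convexity. Therefore

$$|F_t(y_t)|\le E_t(y_t)+\kappa_t,\qquad E_t(x^i_{t-1},x^i_t)\le\kappa_t. \tag{9}$$

Telescoping gives $C(y)=\sum_tE_t(y_t)+O(1)$ and $S_t(y)=\sum_{a<\tau\le t}F_\tau(y_\tau)+O(1)$. The terms $E_t+\kappa_t$ are nonnegative, so there is a constant $K\ge1$ with

$$|S_t(y)|\le C(y)+K\qquad\text{for all }y\text{ and }a<t<b. \tag{10}$$

In particular $C\ge-K$ and $z^*\in[-K,0]$. Moreover, $j_t-j_{t-1}=F_t(x^1_{t-1},x^1_t)$, so (9) gives

$$\sum_t|j_t-j_{t-1}|=O(1). \tag{11}$$

*Step 2: small partial sums can be repaired.* Let $i$ index a coordinate of $r_t$ of largest modulus. Define $\Pi_t:\mathbb R^d\to\mathbb R^{d-1}$ by

$$(\Pi_tv)_k=v_k-\frac{(r_t)_k}{(r_t)_i}\,v_i,\qquad k\ne i .$$

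Its kernel is spanned by $r_t$. Let $\theta>0$ be small, and suppose that

$$\|\Pi_te_t\|_\infty\le\theta/N,\qquad |S_t(y)|\le16K\theta\qquad(a<t<b). \tag{12}$$

We construct a trajectory $x$ without mismatches such that $C(x)\le C(y)+O(\theta)$.

Write $e_t=\mu_tr_t+n_t$ with $\|n_t\|_\infty\le\theta/N$. The partial sums of $j_t\mu_t=s_t^Te_t-s_t^Tn_t$ are $O(\theta)$. By (11) and $|j_t|\ge c/4$, the sequence $1/j_t$ is bounded and has total variation $O(1)$. Summation by parts then gives

$$|M_t|\le\vartheta,\qquad\text{where }M_t=\sum_{a<\tau\le t}\mu_\tau,\quad M_a=0,$$

and $\vartheta$ is a constant multiple of $\theta$. We assume that $\vartheta\le1$. Put $\lambda_t=(1-\vartheta)M_{t-1}/\vartheta\in[-1,1]$ and

$$y''_t=(\bar x_{t-1}+\lambda_tr_{t-1},\ \bar x_t+\lambda_tr_t),\qquad y'=(1-\vartheta)y+\vartheta y''.$$

Each $y''_t$ is a convex combination of $(x^1_{t-1},x^1_t)$ and $(x^2_{t-1},x^2_t)$. Thus $E_t(y''_t)\le\kappa_t$ by (9), and $C(y'')=O(1)$. Since $C$ is convex and $C(y)\ge-K$, we get $C(y')\le C(y)+O(\theta)$. The mismatch of $y'$ at time $t$ is

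$$(1-\vartheta)e_t+\vartheta(\lambda_t-\lambda_{t+1})r_t=(1-\vartheta)n_t .$$

Replacing $w'_t$ by $v'_{t+1}$ removes it at cost $O(\theta/N)$. Doing so for every $t$ gives $x$.

*Step 3: pricing the partial sums lowers the width.* Given scalars $\pi_t$ for $a<t<b$, let $H=1+\max_t|\pi_t|$. We show how to find $y$ and $p$ such that

$$\|\Pi_te_t\|_\infty\le\theta/N,\qquad C(y)+\sum_t\pi_ts_t^Te_t\le D(p)+\theta/N. \tag{13}$$

Put $p^\circ_t=\bar p_t+\pi_ts_t$, and consider the chain with stage functions

$$\psi_t(\xi,\xi')=\min_{v,w}\{\varphi_t(v,w)-(p^\circ_{t-1})^Tv+(p^\circ_t)^Tw:\ \Pi_{t-1}v=\xi,\ \Pi_tw=\xi'\}.$$

In the first stage, the linear term and the constraint on $v$ are replaced by $\frac12\|v-\alpha\|^2$. In the last stage, those on $w$ are replaced by $\frac12\|w+\beta\|^2$. This chain has width $d-1$ and stage size $O(1)$.

Its stage domains are compact and contain the origin in their interiors, so it has a KKT point $(\xi,\varrho)$. Let $(v_t,w_t)$ be the corresponding stage minimizers. Then $\xi_t=\Pi_tv_{t+1}$ has entries in $[-4,4]$. To bound $\varrho_t$, compare $w_t$ with the vector obtained from $v_{t+1}$ by shifting a coordinate $k\ne i$ by $\pm1$. This vector lies in $[-3,3]^d$. The substitution shifts the $k$th coordinate of $\xi_t$ by $\pm1$ and changes the stage objective by $O(H)$. Hence $|(\varrho_t)_k|=O(H)$.

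Apply Theorem 3.1 with $\Lambda=O(H)$ and tolerance $\varepsilon'$. It returns multipliers $\varrho^\pm_t=O(NH)$ and arguments of the $\psi_t$, from which stage QPs recover minimizers $y_t$. Put

$$p_t=p^\circ_t+\Pi_t^T\varrho^+_t\quad(a<t<b),\qquad p_a=\alpha-v_{a+1},\qquad p_b=\beta+w_b .$$

The gap $\gamma_t(y_t;p)$ would vanish if $\varrho^+_{t-1}$ were replaced by $\varrho^-_{t-1}$, so it is $O(\varepsilon')$. The Robin terms in (8) vanish, and

$$(p_t-\bar p_t)^Te_t=\pi_ts_t^Te_t+O(NH\varepsilon').$$

Thus (13) holds when $\varepsilon'$ is a small constant times $\theta/(N^2H)$.

*Step 4: finding the prices.* Fix a target $z\in[-2K,K]$, and let $\theta\le1/4$. Consider the at most $2N$ functions

$$\chi_0=C-z,\qquad \chi_{\pm t}=\pm S_t,$$

with weights $\omega_k$ that are initially 1. Perform up to $R=\lceil L/\theta^2\rceil$ rounds.

In each round, apply Step 3 with $\pi_t=\sum_{\tau\ge t}(\omega_\tau-\omega_{-\tau})/\omega_0$. If $D(p)\ge z-\theta/N$, stop and return $p$. Otherwise (13) gives

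$$\sum_k\omega_k\chi_k(y)=\omega_0\Big(C(y)+\sum_t\pi_ts_t^Te_t-z\Big)\le0 .$$

Put $\nu=1/(C(y)+3K)$, so that $|\nu\chi_k(y)|\le1$ by (10). Multiply each $\omega_k$ by $1+\theta\nu\chi_k(y)$. The total weight does not increase.

Suppose that all rounds are completed, with iterates $y^n$ and factors $\nu_n$. Every final weight is at most $2N\le e^L$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\sum_n\nu_n\chi_k(y^n)\le L/\theta+\theta R\le2\theta R\qquad\text{for all }k .$$

For $k=0$ the left side equals $R-(3K+z)\sum_n\nu_n$. Hence $\sum_n\nu_n\ge R/(8K)$. By convexity, the average $y$ of the $y^n$ with weights $\nu_n$ has $\chi_k(y)\le16K\theta$ for all $k$. It satisfies (12), so Step 2 returns a trajectory $x$ with $C(x)\le z+O(\theta)$.

Run this procedure for all multiples $z$ of $\theta$ in $[-2K,K]$. A run with $z>z^*+\theta/N$ cannot return $p$. A run with $z$ below $z^*$ by a suitable multiple of $\theta$ cannot return $x$. The best returned $x$ and the best returned $p$ therefore satisfy

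$$G(x,p)=C(x)-D(p)=O(\theta).$$

Choose $\theta$ to be a small constant times $\delta^2$. There are $O(L^2)$ runs of $R=O(L^5)$ rounds. Throughout, $|\pi_t|\le2N(1-\theta)^{-R}$, so $\log H=O(L^3)$. Every call in Step 3 thus has $\ell=O(L^3)$. The remaining operations are sums, partial sums and stage QPs. ∎

## 5. Algorithm

Each phase builds tables from the leaves upwards and stops at opaque nodes. Lemma 6.1 below then converts the tables into smaller frames.

**Algorithm 1** *Given a chain of width $d\ge1$, $\Lambda\ge1$ and $\varepsilon\in(0,1]$.*

1. {Initialization} Let $\sigma$ be a small constant times $\varepsilon/(N\Lambda)$. Let $\Lambda_1=O(N\Lambda)$ be the bound of Lemma 4.1. Take the frames $(0,0,\Lambda_1\mathbf I)$ and $\rho=\Lambda_1^2$.
2. While $\rho$ exceeds a small constant times $\sigma\varepsilon^2$, perform a phase:
   - (a) Scale and clip the smoothed chain. Compute the tables of the leaves and test (7).
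   - (b) Level by level, process in parallel every node with two transparent children. Form its coarse table by Lemma 4.3 and test (7). If the node is transparent, compute a fine table by Lemma 4.5.
   - (c) For all $0<t<N$ in parallel, compute a new frame by Lemma 6.1 and (3). Set $\rho:=\rho/2$.
3. {Recovery} Return the solution given by Lemma 4.1.

### 5.1 *Computational complexity*

**LEMMA 5.1** *Steps 2(a) and 2(b) have depth $O(L^{9d})$ and work $O(NL^{2d^2+11d})$.*

*Proof* There are at most $L$ levels, and the nodes of one level have total length at most $N$. Each level takes $O(L^5)$ successive rounds. By the induction hypothesis, a round has depth $O(L^{9(d-1)}L^3)$. This gives the depth bound.

There are $O(L^{2d})$ entries per table and $O(L^2)$ runs per entry. The recursive calls therefore have work $N$ times a power of $L$ with exponent

$$1+2d+2+5+\big[2(d-1)^2+11(d-1)\big]+3\le2d^2+11d .$$

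Gluing and testing need work $O(NL^{4d+1})$ and depth $O(L^2)$. ∎

## 6. Convergence

The opaque nodes isolate each time from the distant parts of the horizon. Between them only $O(L)$ tables are needed, so their errors stay small.

**LEMMA 6.1** *If $c$ is sufficiently small, then for each $0<t<N$ the tables yield a frame of size $1/2$ for the scaled chain. For each $t$ this takes depth $O(L^2)$ and work $O(L^{4d+1}+L^{2d^2})$.*

*Proof* Let $[a_0,b_0]$ be an opaque node with $b_0\le t$ as large as possible. Let $[a_1,b_1]$ be an opaque node with $a_1\ge t$ as small as possible. Both exist because the first and last leaves are opaque.

Every node is transparent or contains an opaque node, possibly itself. Neither $[b_0,t]$ nor $[t,a_1]$ contains an opaque node. Hence each of these intervals is a single point or a union of at most $2L$ consecutive transparent nodes. Together with the two opaque nodes, these cover $W=[a_0,b_1]$, and $t$ is one of the junctions.

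A *thread* selects one entry from the table of each covering node, subject to three conditions:

- The first entry has $\alpha=0$, and the last entry has $\beta=0$.
- At a junction of two transparent nodes, the values differ by at most $K_1\delta$.
- At a junction with an opaque node, the values differ by at most $K_1\sqrt c$.

Here $K_1$ is a sufficiently large constant independent of $c$.

A thread close to $(x^\sigma,p^\sigma)$ exists. On each covering node, this KKT point has $G=0$ for boundary data with entries in $[-2,2]$. Select the entry at the nearest grid point. By Lemma 4.2(3), its end values are within $O(\delta)$ of those of $(x^\sigma,p^\sigma)$ for a transparent node, and within $O(\sqrt\delta)$ for an opaque node. Now replace $\alpha$ by 0 in the first node and $\beta$ by 0 in the last. By Lemma 4.4, this moves the values at $b_0$ and $a_1$ by $O(\sqrt c)$.

By Lemma 4.2(4), every thread glues into a pair on $W$ with

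$$G_W^{0,0}=O(L\delta+\sqrt c)=O(\sqrt c).$$

Let $X$ and $P$ be the sets of states and costates at time $t$ of all glued threads. Choose $\zeta=O(\sqrt c)$ that bounds these gaps, as well as the maximum-norm distances from $x^\sigma_t$ to $X$ and from $p_t^\sigma$ to $P$.

The function $G_W^{0,0}$ is nonnegative and is the sum of a function of $x$ and a function of $p$. Hence the states of one glued thread and the costates of another have $G_W^{0,0}\le2\zeta$. For every such combination,

$$Y(x,p)=\Gamma_{[a_0,t]}(x,p)+\tfrac12\|p_{a_0}+x_{a_0}\|^2\in[0,2\zeta].$$

By (5),

$$Y(x,p)+Y(x',p')-Y(x,p')-Y(x',p)=(p_t-p'_t)^T(x_t-x'_t).$$

Consequently

$$|(\pi-\pi')^T(\xi-\xi')|\le4\zeta\qquad\text{for all }\xi,\xi'\in X,\ \ \pi,\pi'\in P. \tag{14}$$

Fix $\hat\xi\in X$ and $\hat\pi\in P$. The finite set $Z=X-\hat\xi+\{-\zeta,\zeta\}^d$ spans $\mathbb R^d$, and its convex hull contains $x_t^\sigma-\hat\xi$. Choose $d$ elements of $Z$ as the columns of a matrix $T'$ with the largest possible $|\det T'|$. By Cramer's rule, $Z\subset T'[-1,1]^d$. Thus

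$$\|(T')^{-1}(x^\sigma_t-\hat\xi)\|_\infty\le1 .$$

All vectors involved have entries $O(1)$, so (14) gives

$$\|(T')^T(p_t^\sigma-\hat\pi)\|_\infty=O(\zeta)=O(\sqrt c).$$

The constant here does not depend on $c$. We fix $c$ so that the bound is at most $1/2$. Then $(\hat\xi,\hat\pi,T')$ is the required frame.

Threads are the paths of a graph with $O(L)$ layers and $O(L^{2d})$ vertices per layer. One forward and one backward reachability sweep determine $X$ and $P$. The matrix $T'$ is found by comparing $O(L^{2d^2})$ determinants. ∎

*Proof of Theorem 3.1* The initial frames are valid by Lemma 4.1. By Lemma 6.1 and (3), every phase produces valid frames of half the size. The algorithm therefore stops after

$$O\big(\log(2\Lambda_1^2/(\sigma\varepsilon^2))\big)=O(\ell)$$

phases. Lemma 4.1 then returns an $\varepsilon$-solution with entries $O(N\Lambda)$. By Lemmas 5.1 and 6.1, a phase has depth $O(L^{9d})$ and work $O(NL^{2d^2+11d})$. This completes the induction on $d$. ∎

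## 7. Consequences for model predictive control

**COROLLARY 7.1** *Let $\Lambda\ge1$ bound the states and costates of a solution of (2), whose stage dimensions are fixed. Within the bounds of Theorem 3.1 for $d=n_x$, one can compute states and inputs with the following properties.*

1. *The initial condition and all inequality constraints hold exactly.*
2. *Each state equation has residual at most $\varepsilon$ in the maximum norm.*
3. *The cost differs from the optimal value by at most $\varepsilon$.*
4. *If each $q_t(x,u)-\frac12u^TR_tu$ is convex, with $R_t$ positive definite, then $\sum_t(u_t-u_t^*)^TR_t(u_t-u_t^*)\le\varepsilon$.*

*Proof* Compute an $\varepsilon'$-solution and stack it as $(y,g)$. Take $v_{t+1}$ as the state at time $t$ for $0<t<N$, and recover the inputs and $x_N$ from the stage QPs. This gives the first two properties when $\varepsilon'\le\varepsilon$.

Let $f^*$ be the optimal value. Convexity gives

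$$(g^*)^T(y-y^*)\ \le\ \sum_tf_t(y_t)-f^*\ \le\ g^T(y-y^*).$$

Both outer expressions telescope up to the mismatches, so they are $O(N^2\Lambda\varepsilon')$. Under the hypothesis of the fourth property, half of the sum appearing there can be added to the left side. It remains to take $\varepsilon'$ to be a small constant times $\varepsilon/(N^2\Lambda)$. ∎

For the regulator problem of [15], the bound $\Lambda$ is often available in advance.

**COROLLARY 7.2** *Fix a time-invariant plant $(A,B)$ for which $A$ has spectral radius at most one. Fix also a bounded input box and weights $Q\succeq0$, $P\succeq0$, $R\succ0$. For every initial state $x$ and horizon $N$, one can compute a feasible input sequence within $\varepsilon$ of the optimal one, both in norm and in cost. The bounds of Theorem 3.1 apply with $d=n_x$ and $\ell=\log(2N(1+\|x\|)/\varepsilon)$, and their constants may depend on the fixed data.*

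*Proof* The powers of $A$ grow at most polynomially and the inputs are bounded. Hence the optimal states are at most $N^{O(1)}(1+\|x\|)$. The same holds for the costates, which satisfy $p_N=Px_N$ and $p_t=Qx_t+A^Tp_{t+1}$. It also holds for the Lipschitz constant of the condensed cost on the input box. Apply property 4 of Corollary 7.1 with a correspondingly smaller tolerance. ∎

This covers chains of integrators and the undamped oscillating masses used as a benchmark in [15].

*Remark 1* Theorem 3.1 is not restricted to control. It applies to any linear or convex quadratic program built from a bounded number of convex cost terms and constraints per window of $d+1$ consecutive variables. One takes $d$ consecutive variables as the state.

*Remark 2* The depth is polylogarithmic in $N$ when $\log(\Lambda/\varepsilon)$ is. For an unstable plant with saturated inputs, $\Lambda$ can be exponential in $N$, and the theorem then gives no such bound. The theorem concerns approximate solutions in real arithmetic. It makes no claim about exact solutions or bit complexity.

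## 8. Conclusion

For fixed stage dimensions and a given bound on the states and costates, constrained linear MPC can be solved with nearly linear work and polylogarithmic depth per digit. Neither strict convexity, controllability, nondegeneracy nor a warm start is required. Where boundary information dies out, the problem localizes. Where it passes through, two approximate solutions expose a direction that can be eliminated, which lowers the width by one.

The exponents of the logarithms grow with the state dimension, and we have not implemented the method. Two questions remain open: whether the dependence on the state dimension can be made polynomial, and whether the result extends from chains to scenario trees.
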